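\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SML}{\widehat S^{\mathrm{ML}}_{N,m}}
\newcommand{\cvl}{\xrightarrow[N\to\infty]{\mathcal L}}

\title{Wasserstein sensitivity indices of stochastic computer codes\\ at linear cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fort, Klein and Lagnoux measure the influence of the inputs of a stochastic computer code by an index built on Wasserstein balls. They estimate it from $N$ Pick-Freeze pairs of inputs, each replicated $n$ times, and prove a central limit theorem under conditions that require $n\gg N^2$, hence a budget $\gg N^3$. In this paper, we first prove their theorem under strictly weaker conditions, which save a factor $N$ in the regular case. Then, for smooth nondegenerate codes, we add multilevel corrections to their estimator. The new estimator is asymptotically Gaussian at rate $\sqrt N$ with only $6N$ runs in total. It has the same limiting variance as the estimator that observes the output distributions exactly as soon as the budget divided by $N$ diverges, however slowly. Finally, we show that a linear budget is optimal and that the uncorrected estimator may need a budget $\gg N^{3/2}$ even for a linear Gaussian code.
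\end{abstract}

\section{Introduction}

Global sensitivity analysis ranks the uncertain inputs of a computer code by their influence on its output. Since one run may be expensive, a method is judged largely by the number of runs it needs. For a real output, the usual tools are the Sobol indices \cite{Sobol}, whose Pick-Freeze estimators are asymptotically Gaussian at rate $\sqrt N$ with $2N$ runs \cite{Janon}. Indices that involve the whole distribution of the output were introduced in \cite{GKL} and extended to metric spaces in \cite{GKLM}, where U-statistics give the same rate for the same cost.

A stochastic code returns, at the input $x$, a draw from a distribution $\mu_x$. The budget must then be shared between exploring the inputs and replicating the runs. For variance-based indices, this trade-off is studied in \cite{Mazo}; see also \cite{ZC}. Fort, Klein and Lagnoux \cite{FKL} view $x\mapsto\mu_x$ as an ideal code valued in a Wasserstein space and apply the construction of \cite{GKLM} to the indicators of balls. Their estimator replaces each $\mu_x$ by the empirical measure of $n$ runs. Their main statistical result \cite[Proposition 5.1]{FKL} says that the central limit theorem of the ideal code survives if $n$ grows fast enough. As we explain in Section \ref{sec:index}, its conditions force $n/N^2\to\infty$ for every code that is not deterministic. We know of no later improvement for this index. For the related problem of estimating a nested probability, the complexity bounds of \cite{GH,HST,XW} correspond to a budget of order $N\log^2N$ (see Section \ref{ssec:art}).

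In this work, we reduce the budget in two steps. First, we keep the estimator of \cite{FKL} and weaken its hypotheses (Theorem \ref{th:plug}). In the regular case, $n/N\to\infty$ is then enough. Second, we assume that $\mu_x$ depends smoothly and nondegenerately on some of the inputs, and we construct an estimator whose budget is linear in $N$, with no logarithmic factor (Theorem \ref{th:main}, our main result). Its design is fixed in advance, depends on no unknown constant and uses the code only as a black box.

The paper is arranged as follows. Section \ref{sec:index} recalls the index and states our questions. Section \ref{sec:plug} treats the estimator of \cite{FKL}. Section \ref{sec:ml} presents the multilevel estimator, examples and lower bounds. The proofs are gathered in the Appendix.

\section{Sensitivity indices for stochastic computer codes}\label{sec:index}

\subsection{The index and its estimation}

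The input $X=(X^{(1)},\dots,X^{(p)})$ has independent coordinates and lives in $E=E_1\times\dots\times E_p$. Fix $q\ge1$. Each $\mu_x$ is a probability measure on $\R$ with a finite $q$-th moment and quantile function $F_x^-$. We set
\[
d(x,y)=W_q(\mu_x,\mu_y)=\|F_x^--F_y^-\|,
\]
where $\|\cdot\|$ is the norm of $L^q(0,1)$. For $\bu\subset\{1,\dots,p\}$, the Pick-Freeze version $X^{\bu}$ of $X$ keeps the coordinates in $\bu$ and redraws the others independently.

A \emph{block} $B_i$ consists of a copy $(X_i,X_i^{\bu})$ of $(X,X^{\bu})$ and of $n$ independent runs at each of these two points. Different blocks are independent. Write $d_{ij}=d(X_i,X_j)$ and $d_{ij}^{\bu}=d(X_i,X_j^{\bu})$, and consider the kernels
\begin{align*}
\Phi_1&=\ind_{\{d_{13}\le d_{12}\}}\ind_{\{d_{13}^{\bu}\le d_{12}\}},&
\Phi_2&=\ind_{\{d_{13}\le d_{12}\}}\ind_{\{d_{14}^{\bu}\le d_{12}\}},\\
\Phi_3&=\ind_{\{d_{13}\le d_{12}\}},&
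\Phi_4&=\ind_{\{d_{13}\le d_{12}\}}\ind_{\{d_{14}\le d_{12}\}}.
\end{align*}
With $I_l=\E[\Phi_l]$, the index $S^{\bu}_{2,W_q}$ of \cite{FKL} is
\[
S=\frac{I_1-I_2}{I_3-I_4}.
\]
Let $U_{l,N}$ be the average of $\Phi_l$ over all ordered tuples of distinct blocks among $N\ge4$ blocks. An additional subscript $n$ means that each $\mu_x$ is replaced by the empirical measure $\mu_{x,n}$ of the runs at $x$. This defines $d_{ij,n}$, $\Phi_{l,n}$, $I_{l,n}$, $S_n$ and $U_{l,N,n}$. The \emph{plug-in estimator} of \cite{FKL}, which costs $2Nn$ runs, is
\[
\widehat S_{N,n}=\frac{U_{1,N,n}-U_{2,N,n}}{U_{3,N,n}-U_{4,N,n}}.
\]
Finally, let
\[
\psi(\delta)=\P(|d_{12}-d_{13}|\le\delta),\qquad e_n(x)=\E[W_q(\mu_x,\mu_{x,n})].
\]
We always assume that $\psi(0)=0$, which is implied by the hypotheses of \cite[Proposition 5.1]{FKL}. By exchangeability, $I_3=1/2$ and $I_2=I_4=1/3$, so that $S=6I_1-2$.

If the $\mu_x$ have no atoms, the empirical distances have no ties either. Indeed, as a function of one run $y$, the quantity $d_{12,n}^q$ consists of finitely many pieces of the form $c+|y-a|^q/n$, so its level sets are finite. In that case $U_{3,N,n}=1/2$ and $U_{4,N,n}=1/3$ almost surely, and
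\begin{equation}\label{eq:noties}
\widehat S_{N,n}=6(U_{1,N,n}-U_{2,N,n}),\qquad \E[\widehat S_{N,n}]=S_n=6I_{1,n}-2.
\end{equation}

\subsection{The cost of the central limit theorem}

The ideal estimator, built on the $U_{l,N}$, is almost surely the U-statistic $6(U_{1,N}-U_{2,N})$. It is asymptotically Gaussian \cite{Hoeffding,GKLM}, and we denote its limiting variance by $\sigma^2$. We say that an estimator $\widehat S$ satisfies the \emph{ideal central limit theorem} if
\begin{equation}\label{eq:clt}
\sqrt N\,(\widehat S-S)\cvl\mathcal N(0,\sigma^2).
\end{equation}
Proposition 5.1 of \cite{FKL} states that $\widehat S_{N,n}$ satisfies \eqref{eq:clt} if, for some $\delta_N\to0$,
\begin{equation}\label{eq:FKL}
\psi(\delta_N)=o(N^{-1/2})\quad\text{and}\quad \E[e_n(X)]=o(\delta_NN^{-1/2}).
\end{equation}
These conditions are always expensive. Cutting a bounded interval into cells of length $\delta\le1$ and using the Cauchy--Schwarz inequality gives $\psi(\delta)\ge c\delta$. Moreover, $W_q(\mu_x,\mu_{x,n})\ge|\int\arctan\,d(\mu_{x,n}-\mu_x)|$. So $\E[e_n(X)]\ge cn^{-1/2}$, by the usual central limit theorem and Fatou's lemma, unless $\mu_X$ is almost surely a Dirac mass. Hence \eqref{eq:FKL} forces $n/N^2\to\infty$. This leads to three questions.
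\begin{description}
\item[Question 1] How many replications does the plug-in estimator need?
\item[Question 2] Can another estimator reach the rate $\sqrt N$ with $O(N)$ runs?
\item[Question 3] Are the resulting budgets optimal?
\end{description}

\section{Central limit theorem for the plug-in estimator}\label{sec:plug}

The following result holds for every $q\ge1$ and requires no smoothness.

\begin{theorem}\label{th:plug}
Let $n=n(N)\to\infty$.
\begin{enumerate}
\item[(i)] We have $\sqrt N(\widehat S_{N,n}-S_n)\to\mathcal N(0,\sigma^2)$ in law. Hence $\widehat S_{N,n}$ satisfies \eqref{eq:clt} if and only if $\sqrt N(S_n-S)\to0$.
\item[(ii)] There is a universal constant $C$ such that, for $n$ large enough and all $\delta>0$,
\[
|S_n-S|\le C\bigl(\psi(\delta)+\P(e_n(X)>\delta)\bigr).
\]
\end{enumerate}
In particular, $\widehat S_{N,n}$ satisfies \eqref{eq:clt} as soon as
\begin{equation}\label{eq:new}
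\psi(\delta_N)=o(N^{-1/2})\quad\text{and}\quad \P(e_n(X)>\delta_N)=o(N^{-1/2}).
\end{equation}
\end{theorem}

Part (i) is analogous to a result of \cite{Janon} on the Sobol indices of a metamodel. By Markov's inequality, \eqref{eq:FKL} implies \eqref{eq:new}, so the theorem contains \cite[Proposition 5.1]{FKL}. The gain is that $e_n$ now has to be of order $\delta_N$, instead of $o(\delta_N/\sqrt N)$.

\begin{ex}
Assume that $\psi(\delta)$ is of order $\delta^\alpha$ and that $\sup_xe_n(x)=O(n^{-1/2})$. Then \eqref{eq:FKL} requires $n\gg N^{1+1/\alpha}$, whereas \eqref{eq:new} holds for $n\gg N^{1/\alpha}$. In the regular case $\alpha=1$, the threshold for the budget drops from $N^3$ to $N^2$.
\end{ex}

\section{Sensitivity analysis with a linear budget}\label{sec:ml}

\subsection{State of the art}\label{ssec:art}

Estimating $I_1$ resembles estimating a nested probability $\P(\E[Y|X]>0)$. For an error of order $N^{-1/2}$, plain nested simulation of such a probability costs $N^{3/2}$ under smoothness assumptions \cite{GJ}. Multilevel Monte-Carlo \cite{Giles} costs $N^{5/4}$ with a fixed design, and $N\log^2N$ when the replications are chosen adaptively \cite{GH,HST}. Xu and Wang \cite{XW} also prove the bound $N\log^2N$, by locating the discontinuity along one monotone input and integrating this input out numerically. They report further gains from antithetic and quasi Monte-Carlo sampling.

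We use the antithetic device that compares a sample with its two halves. It is known to give a linear cost for smooth functionals of a measure \cite{BGP,ST} and for continuous functionals with kinks \cite{BHR,GG}. For an indicator, it does not improve the order of the variance. Our starting point is that it does improve the \emph{first Hoeffding projections} of $\Phi_1$. In a U-statistic, the average over the other blocks smooths the indicator, much as the integration in \cite{XW} does, and it requires no additional run. The higher projections remain large, but they are divided by the square of the number of blocks.

\subsection{Estimation procedure}

Take $N'\ge3$ blocks with $2n$ runs per point. Compute the U-statistic with kernel $\Phi_1$ three times: with all the runs, with the first $n$ runs at each point, and with the last $n$ runs at each point. Set
\[
V_{N',n}=6\Bigl(U_{1,N',2n}-\tfrac12U'_{1,N',n}-\tfrac12U''_{1,N',n}\Bigr).
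\]
This is a U-statistic with kernel $6\,\Xi_n$, where $\Xi_n=\Phi_{1,2n}-\frac12\Phi'_{1,n}-\frac12\Phi''_{1,n}$.

Given $N\ge4$ and an integer $m\ge1$, let
\[
\bar n=N^{2/3}e^{-\sqrt{\log N}},\qquad L=\min\{\ell\ge0:2^\ell m\ge\bar n\},\qquad N_\ell=\Bigl\lceil\frac{N}{2^\ell\ell^2}\Bigr\rceil+2.
\]
The \emph{multilevel estimator} is
\begin{equation}\label{eq:ML}
\SML=\widehat S_{N,m}+\sum_{\ell=1}^LV_{N_\ell,\,2^{\ell-1}m},
\end{equation}
where the terms are computed from independent blocks. Its number of runs is
\[
2Nm+2\sum_{\ell=1}^LN_\ell2^\ell m\le2\Bigl(1+\frac{\pi^2}6\Bigr)Nm+24\bar n,
\]
which is at most $6Nm$ for $N$ large.

\subsection{Central limit theorem}

We require smoothness with respect to the first $k\ge1$ inputs only. For $j\le k$, the set $E_j$ is an interval and $X^{(j)}$ has a density $\rho_j$. The other inputs are arbitrary. We write $\partial_j$ for the derivative in the $j$-th input and $\nabla=(\partial_1,\dots,\partial_k)$. Derivatives of $d$ are taken in its second argument. Let $K\ge1$ be a constant.

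\begin{description}
\item[(A1)] The measure $\mu_x$ is the law of $h(x,D)$ with $D\sim\lambda$. Either $q=2$ and $\lambda$ has a log-concave density, or $q\ge2$ and $\lambda$ is uniform on $[0,1]$. The function $h$ is measurable on $E\times\operatorname{supp}\lambda$, of class $C^2$ in $(x^{(1)},\dots,x^{(k)},t)$, and for $i,j\le k$,
\[
0<\partial_th\le K,\qquad|\partial_t\partial_jh|\le K,\qquad|\partial_jh|+|\partial_i\partial_jh|\le K(1+|t|).
\]
\item[(A2)] For all $x\in E$, $r\ge0$ and $0<\delta\le1/e$, we have $\P(|d(x,X)-r|\le\delta)\le K\delta\log^K(1/\delta)$.
\end{description}
Assumption (A1) only concerns the laws $\mu_x$. Neither $h$ nor $\lambda$ has to be known, and the practitioner does not control $D$.

The last assumption is one of nondegeneracy. Let $b(x)$ be the supremum of the $r\in(0,1]$ such that, for every $j\le k$, the interval $[x^{(j)}-r,x^{(j)}+r]$ lies in $E_j$ and $\log\rho_j$ is $1/r$-Lipschitz on it (with $b(x)=0$ if there is none). For uniform inputs on $[0,1]$, this is the distance to the boundary. For $i=2,3$, set $\tau_i=|\nabla d(X_1,X_i)|$, with $\tau_i=0$ if $d_{1i}=0$, and
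\[
\gamma_i=|d_{1i}-d_{1i}^{\bu}|,\qquad\Lambda_i=\tau_i\min\{\tau_i,\ \tau_id_{1i},\ b(X_i),\ \gamma_i\}.
\]
\begin{description}
\item[(A3)] For some $s\in(1/2,1)$, we have $\E[\Lambda_2^{-s}]<\infty$.
\end{description}
A simple criterion for (A2) and (A3) is given in Section \ref{ssec:ex}.

\begin{theorem}\label{th:main}
Assume (A1)--(A3). The estimator $\SML$, which uses at most $6Nm$ runs for $N$ large, has the following properties.
\begin{enumerate}
\item[(i)] For all $N\ge4$ and $m\ge1$, we have $\E[(\SML-S)^2]\le C/N$. The constant $C$ depends only on $q$, $k$, $\lambda$, $K$, $s$ and an upper bound on $\E[\Lambda_2^{-s}]$.
\item[(ii)] For every fixed $m\ge1$, there is $\sigma_m^2<\infty$ such that
\[
\sqrt N\,(\SML-S)\cvl\mathcal N(0,\sigma_m^2).
\]
Moreover, $\sigma_m^2\to\sigma^2$ as $m\to\infty$.
\item[(iii)] If $m=m(N)\to\infty$, at any speed, then $\SML$ satisfies the ideal central limit theorem \eqref{eq:clt}.
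\end{enumerate}
\end{theorem}

This answers Question 2. With a total budget of $T$ runs, the error is of order $T^{-1/2}$, whereas the rate $N^{-1/2}$ obtained under \eqref{eq:FKL} is always slower than $T^{-1/6}$.

The theorem rests on the next estimates. From now on, $a_n\lesssim b_n$ means that $a_n\le Cb_n\log^C(n+2)$ for some constant $C$.

\begin{prop}\label{prop:rates}
Under (A1)--(A3), for $i=1,2,3$,
\[
|S_n-S|\lesssim n^{-(1+s)/2},\qquad\E[\Xi_n^2]\lesssim n^{-1/2},\qquad\E\bigl[\E[\Xi_n|B_i]^2\bigr]\lesssim n^{-1-s/2}.
\]
\end{prop}

By Theorem \ref{th:plug}(i), the first bound also sharpens the answer to Question 1. Under (A1)--(A3), the plug-in estimator satisfies \eqref{eq:clt} when $n\ge N^a$ with $a>1/(1+s)$. If (A3) holds for every $s\in(1/2,1)$, any $a>1/2$ is enough.

\subsection{Examples}\label{ssec:ex}

\begin{prop}\label{prop:crit}
Let $q=2$ and $k=p$. Assume that $E$ is a compact box, that the $\rho_j$ are positive and Lipschitz, and that (A1) holds. Assume also that, for some $c>0$ and all $x,y,z\in E$,
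\begin{equation}\label{eq:trans}
\sum_{j=1}^p\langle\partial_jF_x^-,F_y^--F_z^-\rangle^2\ge c\,\|F_y^--F_z^-\|^2.
\end{equation}
If $\E[d(X,X^{\bu})^{-s}]<\infty$ for some $s\in(1/2,1)$, then (A2) holds, and (A3) holds with this $s$.
\end{prop}

In the two examples below, $q=2$ and the inputs are as in Proposition \ref{prop:crit}.

\begin{ex}[Location-scale codes]\label{ex:ls}
Let $h(x,t)=\alpha(x)+\beta(x)t$, with $\alpha$ and $\beta>0$ of class $C^2$ and $\lambda$ log-concave. Suppose that $(\alpha,\beta)$ has rank two everywhere, or that one of the two functions is constant and the other has no critical point. Then the $\partial_jF_x^-$ span a fixed space that contains all the differences $F_y^--F_z^-$, and \eqref{eq:trans} follows by compactness.

This covers the toy model of \cite{FKL}, where $\mu_x$ is uniform on $[0,1+x^{(1)}+x^{(2)}+x^{(1)}x^{(3)}]$, when the inputs are uniform on $[0,1]$. For $j\notin\bu$, the difference $\beta(X)-\beta(X^{\bu})$ is affine in $X^{(j)}$, with slope $1+X^{(3)}$, $1$ or $X^{(1)}$. So (A3) holds for every $s\in(1/2,1)$ and every proper subset $\bu$.
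\end{ex}

\begin{ex}[Identifiable smooth codes]
Take any code satisfying (A1) such that $\partial_1F^-_{x_0},\dots,\partial_pF^-_{x_0}$ are linearly independent at some point $x_0$. If $E$ is a small enough box around $x_0$, Taylor's formula shows that $d(y,z)$ is comparable to $|y-z|$ and that
\[
\sum_j(y^{(j)}-z^{(j)})\langle\partial_jF_x^-,F_y^--F_z^-\rangle\ge c|y-z|^2.
\]
This gives \eqref{eq:trans}. Again, (A2) and (A3) hold for every $s\in(1/2,1)$ and every proper subset $\bu$.
\end{ex}

\subsection{Optimality}

We now answer Question 3.

\begin{prop}\label{prop:opt}
Let $p=q=2$ and $\bu=\{1\}$.
\begin{enumerate}
\item[(i)] Let the inputs be standard Gaussian and $\mu_x=\mathcal N(x^{(1)}+x^{(2)},1)$. Then (A1)--(A3) hold for every $s\in(1/2,1)$, and $n(S-S_n)$ has a finite positive limit. Consequently, when $n\to\infty$, the plug-in estimator satisfies \eqref{eq:clt} if and only if $n/\sqrt N\to\infty$.
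\item[(ii)] Let the inputs be uniform on $[0,1]$, and let $S(\beta)$ be the index of the code $\mu_x=\mathcal N(x^{(1)}+\beta x^{(2)},1)$. There are $0<\beta_0<\beta_1$ and $c>0$ such that every estimator $\widehat S$ based on $T\ge1$ runs, even at adaptively chosen inputs, satisfies
\[
\sup_{\beta\in[\beta_0,\beta_1]}\P_\beta\bigl(|\widehat S-S(\beta)|\ge cT^{-1/2}\bigr)\ge\tfrac14.
\]
\end{enumerate}
\end{prop}

The codes in (ii) belong to Example \ref{ex:ls}, with constants that are uniform in $\beta\in[\beta_0,\beta_1]$. So the rate in Theorem \ref{th:main}(i), with $m=1$, is minimax optimal.

\section{Conclusion}

The plug-in estimator of the Wasserstein-ball index fluctuates like the ideal one whenever $n\to\infty$. The replications are needed only to reduce its bias. For smooth nondegenerate codes, this bias can be estimated from a few heavily replicated inputs, and the number of runs is then of the same order as for a deterministic code. Unlike Theorem \ref{th:plug}, this last result uses assumptions that are absent from \cite{FKL}. We have not established a linear budget for $q<2$ or for codes with no smooth input.

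\appendix
\section{Proofs}

\subsection{Notation}

The letters $c$ and $C$ denote positive constants whose values may change, and $\langle\cdot,\cdot\rangle$ is the integral of a product over $(0,1)$. We use three facts from \cite{Hoeffding} on a U-statistic $U$ of order $r$, with a bounded and possibly nonsymmetric kernel $\Phi$, computed from $N\ge r$ blocks. First, $\sqrt N(U-\E[U])$ is asymptotically centered Gaussian, with variance $\lim N\Var(U)$. Second, $\Var(U)\le r\E[\Phi^2]/N$. Third, Hoeffding's variance formula gives
\begin{equation}\label{eq:hoeff}
\Var(U)\le\frac{C_r}N\sum_{i=1}^r\E\bigl[\E[\Phi|B_i]^2\bigr]+\frac{C_r}{N^2}\E[\Phi^2].
\end{equation}

\subsection{Proof of Theorem \ref{th:plug}}

Let $\xi_i=W_q(\mu_{X_i},\mu_{X_i,n})$ and $\pi_n=\P(\Phi_{3,n}\ne\Phi_3)$. By the triangle inequality,
\begin{equation}\label{eq:pi}
\pi_n\le\sum_{i=1}^3\P(|d_{12}-d_{13}|\le4\xi_i).
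\end{equation}
Empirical measures converge in $W_q$ and $\psi(0)=0$, so $\pi_n\to0$. Each kernel is a product of at most two indicators distributed like $\Phi_3$. Therefore
\begin{equation}\label{eq:close}
|I_{l,n}-I_l|\le2\pi_n,\qquad N\Var(U_{l,N,n}-U_{l,N})\le8\pi_n.
\end{equation}
Thus the vectors $\sqrt N(U_{l,N,n}-I_{l,n})_{l\le4}$ and $\sqrt N(U_{l,N}-I_l)_{l\le4}$ have the same Gaussian limit. The ratio that defines $S$ is a $C^1$ function near $(I_l)_{l\le 4}$, because $I_3-I_4=1/6$. The delta method gives (i). We also get $|S_n-S|\le C\pi_n$ as soon as $\pi_n\le1/48$.

It remains to bound \eqref{eq:pi}. For $a\in\mathbb Z$, let
\[
\nu_a=\P(\lfloor d_{12}/\delta\rfloor=a\mid X_1),\qquad\nu_a^*=\sup_{r\in\mathbb N\cup\{0\}}\frac1{2r+1}\sum_{|a'-a|\le r}\nu_{a'}.
\]
Given $X_1$, the variables $d_{12}$ and $d_{13}$ are i.i.d., so $\E[\sum_a\nu_a^2]\le\psi(\delta)$. The Hardy--Littlewood maximal inequality in $\ell^2(\mathbb Z)$ gives $\sum_a\nu_a\nu_a^*\le C\sum_a\nu_a^2$. For $i=1,2$,
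\[
\P(|d_{12}-d_{13}|\le4\xi_i\mid B_1,B_2)\le(8\xi_i/\delta+3)\,\nu^*_{\lfloor d_{12}/\delta\rfloor}.
\]
Since $\E[\xi_i|X_1,X_2]=e_n(X_i)$, it follows that
\[
\P\bigl(|d_{12}-d_{13}|\le4\xi_i,\ e_n(X_i)\le\delta\bigr)\le11\,\E\Bigl[\sum_a\nu_a\nu_a^*\Bigr]\le C\psi(\delta).
\]
The case $i=3$ is symmetric to the case $i=2$. This proves (ii). \qed

\subsection{Three lemmas}

In the first two lemmas, we assume (A1).

\begin{lemma}\label{lem:noise}
Let $\lambda_n$ be the empirical measure of an $n$-sample of $\lambda$. For all $t\ge0$,
\[
\P\bigl(\sqrt n\,W_q(\lambda_n,\lambda)>C(\log(n+2)+t)\bigr)\le Ce^{-t}.
\]
\end{lemma}

\begin{proof}
In the uniform case, $W_q(\lambda_n,\lambda)$ is at most the Kolmogorov distance, which exceeds $t/\sqrt n$ with probability at most $2e^{-2t^2}$ \cite{Massart}. In the log-concave case, $\E[W_2(\lambda_n,\lambda)^2]\le C\log(n+2)/n$ by \cite[Corollary 6.12]{BL}. Moreover, $\lambda$ satisfies a Poincar\'e inequality \cite{Bobkov}. Hence, under $\lambda^{\otimes n}$, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $Ce^{-ct}$, uniformly in $n$ \cite{Ledoux}. We apply this to $\sqrt n\,W_2(\lambda_n,\lambda)$, which is $1$-Lipschitz in the sample.
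\end{proof}

Let $H$ be the quantile function of $\lambda$. Fix two samples $(D_{1,r})_{r\le n}$ and $(D_{2,r})_{r\le n}$, with empirical quantile functions $H_1$ and $H_2$, and let $\xi\ge\max_i\|H_i-H\|$. Since $h(x,\cdot)$ is increasing, the true and empirical distances are
\[
d(x,y)=\|h(y,H)-h(x,H)\|,\qquad\tilde d(x,y)=\|h(y,H_2)-h(x,H_1)\|.
\]

\begin{lemma}\label{lem:calc}
(a) We have $|\tilde d-d|\le2K\xi$. In the first $k$ coordinates of $y$, the function $d$ is $C$-Lipschitz, and $d$ and $\tilde d$ are $C^1$ where they are positive. At such points, if $y$ and $y'$ differ only in these coordinates,
\[
|\nabla d(x,y')-\nabla d(x,y)|\le\frac{C|y'-y|}{1\wedge d(x,y)},\qquad|\nabla\tilde d(x,y)-\nabla d(x,y)|\le\frac{C\xi}{1\wedge d(x,y)}.
\]
(b) If $d=d(x,y)>0$, there are functions $\chi_1,\chi_2\in L^1(\lambda)$ with mean zero, depending only on $(x,y)$, such that $Z=\frac1n\sum_{r\le n}(\chi_1(D_{1,r})+\chi_2(D_{2,r}))$ satisfies
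\[
|\tilde d-d-Z|\le C\,\frac{\xi^2}d\Bigl(1+\frac\xi d\Bigr)^{q-2}.
\]
\end{lemma}

\begin{proof}
The gradient of the norm at $z\ne0$ is $J(z)=|z|^{q-2}z/\|z\|^{q-1}$. It has norm one in the dual space $L^{q'}$, and
\begin{equation}\label{eq:J}
\|J(z')-J(z)\|_{q'}\le C\|z'-z\|/\|z\|.
\end{equation}
For unit vectors, this follows from H\"older's inequality and
\begin{equation}\label{eq:power}
\bigl||u|^{q-2}u-|v|^{q-2}v\bigr|\le(q-1)(|v|+|u-v|)^{q-2}|u-v|.
\end{equation}
The general case follows because the normalized vectors are at distance at most $2\|z'-z\|/\|z\|$.

Put $z=h(y,H)-h(x,H)$ and $\tilde z=h(y,H_2)-h(x,H_1)$. Then $\|\tilde z-z\|\le2K\xi$, and
\[
\partial_jd=\langle J(z),\partial_jh(y,H)\rangle,\qquad\partial_j\tilde d=\langle J(\tilde z),\partial_jh(y,H_2)\rangle.
\]
By (A1), the map $y\mapsto\partial_jh(y,H)\in L^q$ is bounded and Lipschitz in the first $k$ coordinates, and $\|\partial_jh(y,H_2)-\partial_jh(y,H)\|\le K\xi$. With \eqref{eq:J}, this proves (a).

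For (b), integrating \eqref{eq:J} along the segment from $z$ to $\tilde z$ gives
\[
|\tilde d-d-\langle J(z),\tilde z-z\rangle|\le C\xi^2/d.
\]
The function $g=h(y,\cdot)-h(x,\cdot)$ is $K$-Lipschitz. Let $\varphi=|g|^{q-2}g/d^{q-1}$, so that $J(z)=\varphi(H)$. Let $\chi_2$ be the primitive of $\varphi\,\partial_th(y,\cdot)$ with mean zero under $\lambda$. It exists because the primitives grow at most like $|t|^q$. By \eqref{eq:power}, pointwise on $(0,1)$,
\[
\bigl|\chi_2(H_2)-\chi_2(H)-\varphi(H)\bigl(h(y,H_2)-h(y,H)\bigr)\bigr|\le\frac C{d^{q-1}}\bigl(|z|+|H_2-H|\bigr)^{q-2}|H_2-H|^2.
\]
By H\"older's inequality, the integral of the right-hand side is at most $C(d+\xi)^{q-2}\xi^2/d^{q-1}$. Moreover, $\int_0^1\chi_2(H)=0$ and $\int_0^1\chi_2(H_2)=\frac1n\sum_r\chi_2(D_{2,r})$. The same argument, with the centered primitive $\chi_1$ of $-\varphi\,\partial_th(x,\cdot)$, completes the proof.
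\end{proof}

The third lemma linearizes a perturbed indicator after integration along a line. For $|\eta|\le\eps$, let
\[
R(\Delta,\eta)=\ind_{\{\Delta+\eta\ge0\}}-\ind_{\{\Delta\ge0\}}-\frac\eta{2\eps}\ind_{\{|\Delta|\le\eps\}}.
\]
Then $|R|\le2$, $R=0$ if $|\Delta|>\eps$, and $\int_{-\eps}^\eps R(v,\eta)\,dv=0$.

\begin{lemma}\label{lem:line}
On an interval $I$, let $\Delta$ and $\eta$ be continuous with $|\eta|\le\eps$, let $w\ge0$ be integrable, and let $\theta:I\to(0,1]$ be measurable. Suppose that, whenever $|\Delta(y)|\le\eps$ and $\theta(y)<1/2$, there is $a\ne0$ such that $I_y=[y-4\eps/|a|,y+4\eps/|a|]$ lies in $I$, the function $\Delta$ is $C^1$ on $I_y$, and
\[
|\Delta'-a|\le\theta(y)|a|,\qquad|w-w(y)|\le\theta(y)w(y),\qquad|\eta-\eta(y)|\le\theta(y)\eps\qquad\text{on }I_y.
\]
Then $\bigl|\int_IR(\Delta,\eta)\,w\bigr|\le30\int_I\theta\,\ind_{\{|\Delta|\le\eps\}}\,w$.
\end{lemma}

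\begin{proof}
Consider a connected component $\mathcal C$ of $\{|\Delta|\le\eps\}$ that contains a point $y$ with $\theta(y)<1/2$. On each half of $I_y$, the function $\Delta$ is strictly monotone and varies by more than $2\eps$. So $\mathcal C\subset I_y$ and $\Delta$ maps $\mathcal C$ bijectively onto $[-\eps,\eps]$. In particular, there are at most countably many such components.

The change of variable $v=\Delta$ gives $\int_{\mathcal C}R(\Delta,\eta(y))|\Delta'|=0$. The indicators $\ind_{\{\Delta+\eta\ge0\}}$ and $\ind_{\{\Delta+\eta(y)\ge0\}}$ differ only where $|\Delta+\eta(y)|\le\theta(y)\eps$. Hence $|\int_{\mathcal C}R(\Delta,\eta)|\Delta'||\le3\theta(y)\eps$. On $\mathcal C$, the ratio $w/|\Delta'|$ is at least $w(y)/(3|a|)$, and it differs from $w(y)/|a|$ by at most $4\theta(y)w(y)/|a|$. Therefore
\[
\Bigl|\int_{\mathcal C}R(\Delta,\eta)\,w\Bigr|\le19\,\theta(y)\,\eps\,\frac{w(y)}{|a|}\le30\,\theta(y)\int_{\mathcal C}w.
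\]
Taking the infimum over $y$ bounds the left-hand side by $30\int_{\mathcal C}\theta w$. On the rest of $\{|\Delta|\le\eps\}$, we have $\theta\ge1/2$, so $|R|\le4\theta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rates}}

All the quantities are bounded, so we may assume that $n$ is large. We represent the $2n$ runs at each point $x$ as $h(x,D)$, where the variables $D$ are i.i.d.\ with law $\lambda$ and independent of the inputs. The kernel involves the four points $X_1,X_2,X_3,X_3^{\bu}$ and three samples at each of them: the full sample and its two halves. Let $\xi$ be the largest $W_q$-distance between $\lambda$ and the twelve corresponding empirical measures of the $D$'s. Set
\[
\eps=C_1n^{-1/2}\log(n+2),\qquad\mathcal G=\{\xi\le\eps/(4K)\}.
\]
By Lemma \ref{lem:noise}, if $C_1$ is large enough,
\begin{equation}\label{eq:good}
\P(\mathcal G^c)\le Cn^{-4},\qquad\E[(1+\xi/\eps)^{2q}]\le C.
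\end{equation}
Let $\Delta=d_{12}-\max(d_{13},d_{13}^{\bu})$ and $\Sigma=\{|\Delta|\le\eps\}$, so that $\Phi_1=\ind_{\{\Delta\ge0\}}$. Choose one of the three samples. We mark the corresponding empirical quantities with a tilde and write $\tilde\Phi_1=\ind_{\{\Delta+\eta\ge0\}}$, where $\eta=\tilde\Delta-\Delta$. On $\mathcal G$, each distance moves by at most $\eps/2$, so $|\eta|\le\eps$.

\medskip\noindent\textbf{Step 1: the event $\Sigma$.}
For $i=2,3$, let $\mathcal F_i$ be generated by all the $D$'s and by the two input pairs other than $(X_i,X_i^{\bu})$. By (A2), with a union bound when $i=3$,
\begin{equation}\label{eq:strip}
\P(\Sigma\mid\mathcal F_i)\lesssim\eps,\qquad i=2,3,
\end{equation}
with deterministic constants. Now $\Lambda_2$ is $\mathcal F_3$-measurable and $\Lambda_3$ is $\mathcal F_2$-measurable. Since $\min(1,u)\le u^s$, (A3) yields
\begin{equation}\label{eq:gain}
\E\bigl[\ind_\Sigma\min(1,\eps/\Lambda_i)\bigr]\lesssim\eps^{1+s},\qquad i=2,3.
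\end{equation}

\medskip\noindent\textbf{Step 2: the linear term.}
The event $\Sigma'=\Sigma\cap\{\gamma_3>2\eps\}$ depends only on the inputs. On it, both $d_{12}$ and $\max(d_{13},d_{13}^{\bu})$ are at least $\gamma_3/2>\eps$. Let $Z_2$ and $Z_3$ be the averages that Lemma \ref{lem:calc}(b) associates with the two pairs of points realizing these distances, and set
\[
M=\frac{Z_2-Z_3}{2\eps}\,\ind_{\Sigma'}.
\]
By Lemma \ref{lem:calc}, $|M|\le C(1+\xi/\eps)^q$. Given the inputs, $M$ is centered, so $\E[M]=0$. Define $Q$ by
\begin{equation}\label{eq:dec}
\tilde\Phi_1-\Phi_1=M+R(\Delta,\eta)\ind_{\mathcal G}+Q.
\end{equation}
On $\mathcal G$, we have $Q=\eta\ind_\Sigma/(2\eps)-M$. On $\mathcal G\cap\Sigma'$, the true and empirical maxima are attained at the same point, so $|Q|\le C\eps/\gamma_3$ by Lemma \ref{lem:calc}(b). On $\mathcal G\setminus\Sigma'$, we have $|Q|\le\ind_\Sigma/2$. Since $\Lambda_3\le C\gamma_3$, this gives $|Q|\le C\ind_\Sigma\min(1,\eps/\Lambda_3)$ on $\mathcal G$. Outside $\mathcal G$, we have $|Q|\le1+|M|$. By \eqref{eq:good}, \eqref{eq:gain} and the Cauchy--Schwarz inequality,
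\begin{equation}\label{eq:Q}
\E|Q|\lesssim\eps^{1+s}.
\end{equation}

\medskip\noindent\textbf{Step 3: the remainder.}
We claim that
\begin{equation}\label{eq:R}
\E\bigl|\E[R(\Delta,\eta)\ind_{\mathcal G}\mid\mathcal F_i]\bigr|\lesssim\eps^{1+s},\qquad i=2,3.
\end{equation}
Put $\kappa=1$ if $i=2$, and $\kappa=\ind_{\{d_{13}>d_{13}^{\bu}\}}$ if $i=3$. It suffices to prove \eqref{eq:R} with $\kappa R$ in place of $R$. Indeed, $\gamma_3>0$ almost surely by (A3), and we may exchange $X_3$ and $X_3^{\bu}$ together with their runs.

For $j\le k$, let $a=\partial_jd(X_1,X_i)$ and $w_j=a^2/\tau_i^2$, with $w_j=0$ if $\tau_i=0$. By (A3), $\sum_jw_j=1$ almost surely. Fix $j$ and work on $\mathcal G$. Freeze the $D$'s and all the independent input coordinates except $y=X_i^{(j)}$. When $j\in\bu$, moving $y$ moves both $X_i$ and $X_i^{\bu}$. We apply Lemma \ref{lem:line} on $E_j$ with
\[
w=\kappa w_j\rho_j,\qquad\theta=\min\Bigl(1,\frac{A\eps}{|a|\,\omega}\Bigr),\qquad\omega=\min\{|a|,\ |a|d_{1i},\ b(X_i),\ \gamma_i\}.
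\]
Here $A$ is a large constant, and we set $\theta=1$ where $w=0$ or $\omega=0$.

Let us check the hypotheses at a point where $\theta<1/2$. The radius of $I_y$ is $r=4\eps/|a|=4\theta\omega/A$. Since $|a|\le C$, both $r$ and $\eps$ are at most $C\min\{d_{1i},b(X_i),\gamma_i\}/A$. For $A$ large, $I_y$ therefore lies in $E_j$. On $I_y$, the Lipschitz functions $d_{1i}$ and $\gamma_i$ stay above $2\eps$ and above half their values at $y$. So $\kappa$ is constant on $I_y$ and, up to a sign and to additive constants, $\Delta$ equals $d_{1i}$ and $\eta$ equals $\tilde d_{1i}-d_{1i}$ there. By Lemma \ref{lem:calc}(a) and the definition of $b$, on $I_y$:
\begin{itemize}
\item $\nabla d(X_1,X_i)$ moves by at most $Cr/(1\wedge d_{1i})\le C\theta|a|/A$;
\item $\eta$ moves by at most $Cr\eps/(1\wedge d_{1i})\le C\theta\eps/A$;
\item $\log\rho_j$ moves by at most $r/b(X_i)\le4\theta/A$.
\end{itemize}
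As $|a|\le\tau_i$, the relative variations of $a$, $\tau_i$ and $w$ are at most $C\theta/A$. The hypotheses thus hold for $A$ large enough, with slope $\pm a$.

Using $|a|\le\tau_i$ again, we get $w_j\theta\le\min(1,A\eps/\Lambda_i)$ wherever $w>0$. We integrate the conclusion of Lemma \ref{lem:line} over the other coordinates of $(X_i,X_i^{\bu})$ and sum over $j$. This gives
\[
\bigl|\E[\kappa R(\Delta,\eta)\ind_{\mathcal G}\mid\mathcal F_i]\bigr|\le C\,\E\bigl[\ind_\Sigma\min(1,\eps/\Lambda_i)\mid\mathcal F_i\bigr],
\]
and \eqref{eq:R} follows from \eqref{eq:gain}.

\medskip\noindent\textbf{Step 4: conclusion.}
Taking expectations in \eqref{eq:dec} for a half sample gives $|I_{1,n}-I_1|\lesssim\eps^{1+s}$. The $\mu_x$ have no atoms under (A1), so the first bound follows from \eqref{eq:noties}.

Next, $|\Xi_n|\le1$ and $|\Xi_n|\ind_{\mathcal G}\le\ind_\Sigma$. The second bound follows from \eqref{eq:good} and \eqref{eq:strip}.

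Finally, write \eqref{eq:dec} for each of the three samples. The number $\eps$, the event $\Sigma'$ and the functions $\chi$ are the same in the three cases. So the term $M$ of the full sample is the average of those of the two halves, and these terms cancel in $\Xi_n$. By \eqref{eq:Q} and \eqref{eq:R}, the variable $Y_i=\E[\Xi_n\ind_{\mathcal G}|\mathcal F_i]$ satisfies $\E|Y_i|\lesssim\eps^{1+s}$. By \eqref{eq:strip}, it also satisfies $|Y_i|\lesssim\eps$. Hence
\[
\E\bigl[\E[\Xi_n|\mathcal F_i]^2\bigr]\le2\E[Y_i^2]+2\P(\mathcal G^c)\lesssim\eps^{2+s},\qquad i=2,3.
\]
The blocks $B_1$ and $B_3$ are $\mathcal F_2$-measurable, and $B_2$ is $\mathcal F_3$-measurable. Jensen's inequality gives the third bound. \qed

\subsection{Proof of Theorem \ref{th:main}}

By \eqref{eq:noties}, $\E[V_{N',n}]=S_{2n}-S_n$, so $\E[\SML]=S_{2^Lm}$. Since $2^Lm\ge\bar n$ and $s>1/2$, Proposition \ref{prop:rates} gives, uniformly in $m$,
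\begin{equation}\label{eq:bias}
\bigl|\E[\SML]-S\bigr|\le N^{-(1+s)/3+o(1)}=o(N^{-1/2}).
\end{equation}
Write $V_\ell$ for the $\ell$-th correction in \eqref{eq:ML}. We apply \eqref{eq:hoeff} and Proposition \ref{prop:rates} with $n=2^{\ell-1}m\le\bar n$. As $s/2>1/4$, the third bound of that proposition is at most $Cn^{-5/4}$. With $N/N_\ell\le2^\ell\ell^2$, we obtain
\[
N\Var(V_\ell)\le Cm^{-5/4}\ell^22^{-\ell/4}+CN^{-1}2^{3\ell/2}\log^CN.
\]
The corrections are independent, and $2^L\le2\bar n$ if $L\ge1$. So, for every $\ell_0\ge0$,
\begin{equation}\label{eq:var}
N\Var\Bigl(\sum_{\ell_0<\ell\le L}V_\ell\Bigr)\le Cm^{-5/4}\sum_{\ell>\ell_0}\ell^22^{-\ell/4}+Ce^{-\frac32\sqrt{\log N}}\log^CN,
\end{equation}
and the last term tends to zero.

Since $\Var(\widehat S_{N,m})\le C/N$ by \eqref{eq:noties}, part (i) follows from \eqref{eq:bias} and \eqref{eq:var}. If $m\to\infty$, the right-hand side of \eqref{eq:var} with $\ell_0=0$ tends to zero. Then $\sqrt N(\SML-S)-\sqrt N(\widehat S_{N,m}-S_m)\to0$ in $L^2$, and Theorem \ref{th:plug}(i) gives (iii).

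Now fix $m$. The variables $\sqrt N(\widehat S_{N,m}-S_m)$ and $\sqrt N(V_\ell-\E[V_\ell])$, $\ell\ge1$, are independent. Each is a normalized U-statistic with a fixed kernel, and $N/N_\ell\to2^\ell\ell^2$. So they have centered Gaussian limits, with variances $v_{m,0}$ and $v_{m,\ell}\le Cm^{-5/4}\ell^22^{-\ell/4}$. By \eqref{eq:var}, the levels $\ell>\ell_0$ are negligible in $L^2$ when $N\to\infty$ and then $\ell_0\to\infty$. With \eqref{eq:bias}, this proves the convergence in (ii), with $\sigma_m^2=\sum_{\ell\ge0}v_{m,\ell}$. Finally, \eqref{eq:close} gives $|\sqrt{v_{m,0}}-\sigma|\le C\sqrt{\pi_m}$, so $\sigma_m^2\to\sigma^2$. \qed

\subsection{Proof of Proposition \ref{prop:crit}}

Let $G:E\to\R$ be $C$-Lipschitz. Suppose that $G+C|\cdot|^2$ is convex and that $|\nabla G|^2\ge c$ almost everywhere. We first show that, for all $r$ and $\delta$,
\begin{equation}\label{eq:anti}
\P(|G(X)-r|\le\delta)\le C'\delta.
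\end{equation}
On each line in the direction $j$, the function $\partial_jG$ is bounded, and it is monotone up to a linear function. So $\rho_j\partial_jG$ has uniformly bounded supremum and total variation. Moreover, $\ind_{\{|G-r|\le\delta\}}\partial_jG$ is almost everywhere the derivative of $G-r$ truncated to $[-\delta,\delta]$. An integration by parts gives $\E[\ind_{\{|G(X)-r|\le\delta\}}(\partial_jG(X))^2]\le C\delta$. Summing over $j$ yields \eqref{eq:anti}.

The function $G=d(x,\cdot)=\sup_{\|e\|=1}\langle e,F^-_\cdot-F_x^-\rangle$ is a supremum of functions with uniformly bounded first and second derivatives. So it satisfies the first two conditions. By \eqref{eq:trans}, $|\nabla G|^2\ge c$ where $G>0$. The moment assumption shows that $y\mapsto F_y^-$ is not constant. By \eqref{eq:trans}, its differential then never vanishes, so $\{G=0\}$ is a null set. Thus \eqref{eq:anti} gives (A2) and, with $r=0$, $\E[d_{12}^{-s}]<\infty$.

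We also have $\tau_2^2\ge c$ almost surely, and $b\ge c\operatorname{dist}(\cdot,\partial E)$, so that $\E[b(X)^{-s}]<\infty$. It remains to treat $\gamma_2$. Condition on $(X_2,X_2^{\bu})=(y,z)$, and let $e=(F_y^--F_z^-)/d(y,z)$. For some number $r=r(y,z)$,
\[
\gamma_2\,(d_{12}+d_{12}^{\bu})=\bigl|d_{12}^2-(d_{12}^{\bu})^2\bigr|=2d(y,z)\,\bigl|\langle F^-_{X_1},e\rangle-r\bigr|.
\]
By \eqref{eq:trans}, the bound \eqref{eq:anti} applies to $x\mapsto\langle F_x^-,e\rangle$. Since $d$ is bounded and $s<1$, we get $\E[\gamma_2^{-s}]\le C\E[d(X,X^{\bu})^{-s}]<\infty$. This proves (A3). \qed

\subsection{Proof of Proposition \ref{prop:opt}}

\textbf{(i)} Assumptions (A1) and (A2) are clear. We have $\tau_2=\sqrt2$ and $b(x)\ge c/(1+|x|)$. The distance $d_{12}$ is the absolute value of a nondegenerate Gaussian variable. Since $||u|-|v||=\min(|u-v|,|u+v|)$, the gap $\gamma_2$ is the minimum of two such absolute values. So (A3) holds for every $s\in(1/2,1)$.

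Let $\bar Y_1,\bar Y_2,\bar Y_3,\bar Y_4$ be the means of the runs at $X_1,X_2,X_3,X_3^{\bu}$. For $i=2,3,4$, the squared empirical distance from the first point to the $i$-th one is $A_i+r_i$. Here $A_i=(\bar Y_i-\bar Y_1)^2$, and $r_i$ is the squared distance between the centered empirical measures. Because the noise is Gaussian, $(r_2,r_3,r_4)$ is independent of the means. The $r_i$ have the same law. By Lemma \ref{lem:noise}, $\zeta=\max_ir_i$ satisfies $\E[\zeta^a]\lesssim n^{-a}$ for each $a>0$.

Let $A=\max(A_3,A_4)$. The means are centered Gaussian variables with variance $2+1/n$, and the only nonzero correlation is $\varrho_n=1/(2+1/n)$, between $\bar Y_3$ and $\bar Y_4$. We standardize them and expand, in Hermite polynomials, the indicator of the interval with center $\bar Y_1$ and radius $|\bar Y_2-\bar Y_1|$. Mehler's formula gives $\P(A\le A_2)=\mathcal I(\varrho_n)$, where $\mathcal I(\varrho)=\sum_{l\ge0}c_l\varrho^l$. The $c_l$ are nonnegative, do not depend on $n$, and satisfy $\sum_{l\ge1}c_l=1/6$. Likewise, $I_1=\mathcal I(1/2)$. Hence
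\[
n\bigl(I_1-\mathcal I(\varrho_n)\bigr)\longrightarrow\mathcal I'(1/2)/4>0.
\]

It remains to show that $I_{1,n}=\mathcal I(\varrho_n)+o(1/n)$. Let $G(a)=\P(A_2\ge a|\bar Y_1)$. Then $G(a)=g(\sqrt{a_+})$, where $g'$ and $g''$ are uniformly bounded on $[0,\infty)$. We have $\mathcal I(\varrho_n)=\E[G(A)]$ and $I_{1,n}=\E[G(A+v)]$, where
\[
v=\max(A_3+r_3,A_4+r_4)-r_2-A,\qquad|v|\le\zeta.
\]
We use Taylor's formula if $\zeta\le A/2$, and the bound $|\sqrt{(A+v)_+}-\sqrt A|\le\zeta A^{-1/2}$ otherwise. In both cases,
\[
|G(A+v)-G(A)-G'(A)v|\le C\bigl(\zeta^2+\zeta^{5/4}A^{-3/4}\bigr).
\]
The vector $(\bar Y_3-\bar Y_1,\bar Y_4-\bar Y_1)$ has a uniformly bounded density, so $\P(A\le a)\le Ca$ and $\E[A^{-3/4}]\le C$. The right-hand side therefore has expectation $o(1/n)$.

Let $v^*=r_i-r_2$, where $i\in\{3,4\}$ is such that $A_i=A$. By independence, $\E[G'(A)v^*]=0$. Moreover, $v=v^*$ unless $|A_3-A_4|\le\zeta$. Since $A_3-A_4$ is a product of two nondegenerate Gaussian variables, this event has probability at most $C\sqrt\zeta$ given $\zeta$. As $|G'(A)|\le CA^{-1/2}$, H\"older's inequality with exponents $3/2$ and $3$, applied given $\zeta$, yields
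\[
\E|G'(A)(v-v^*)|\le C\,\E[\zeta^{7/6}]=o(1/n).
\]
Thus $n(S-S_n)\to\frac32\mathcal I'(1/2)$. The last assertion follows from Theorem \ref{th:plug}(i).

\medskip\noindent\textbf{(ii)} By dominated convergence and scale invariance of the kernels, $S(\beta)\to1$ as $\beta\to0$ and $S(\beta)\to0$ as $\beta\to\infty$. Choose $0<\beta_0<\beta_1$ with $S(\beta_0)\ne S(\beta_1)$, and divide $[\beta_0,\beta_1]$ into $\lceil(\beta_1-\beta_0)\sqrt T\rceil$ equal intervals. The endpoints $\beta,\beta'$ of one of them satisfy $|\beta-\beta'|\le T^{-1/2}$ and $|S(\beta)-S(\beta')|\ge2cT^{-1/2}$, for some $c>0$ independent of $T$. At any input, one run has Kullback--Leibler divergence at most $1/(2T)$ between the two codes. By the chain rule and Pinsker's inequality, the two laws of the whole experiment are within $1/2$ in total variation. The events $\{|\widehat S-S(\beta)|<cT^{-1/2}\}$ and $\{|\widehat S-S(\beta')|<cT^{-1/2}\}$ are disjoint, so the two error probabilities sum to at least $1/2$. \qed

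\end{document}
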